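# Which Actuator Layouts Allow Robust Global Pose Stabilization of a Free Rigid Body?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a rigid body that is not flat, moves in free space, and is driven by finitely many body-fixed actuators, each one-way, bounded and throttleable. For every such layout, we give a necessary and sufficient condition for a hybrid state feedback to stabilize a pose at rest robustly and globally. Either a convex cone computed from the actuators and the inertia is the whole twist space, or the layout belongs to one of three explicit exceptional families. The first alternative holds exactly when small errors can be corrected along short paths. As a consequence, three suitably placed thrusters stabilize attitude and position together whenever the inertia is not spherical, although seven are needed to produce all forces and torques. Two actuators never suffice, and for spherical inertia the least number is four.

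## 1. Introduction

Unit dual quaternions encode attitude and position in one object and are widely used for pose control. No continuous time-invariant feedback stabilizes a pose globally [2]. Kussaba, Figueredo, Ishihara and Adorno [1] overcame this obstacle at the kinematic level by extending the hysteresis of [3] to dual quaternions. Their controller is global and robust, and it limits unwinding. Its input is the whole twist. They leave forces and torques for later work, and they warn that the principle of transference does not turn attitude results into pose results.

When every force and torque is available, dynamic pose controllers are known; see, for instance, [4]. A real vehicle, however, has a fixed list of actuators, and a thruster can only push. Seven thrusters are needed to produce every force and torque [5]. With fewer, or after failures, the first question is whether any stabilizing controller exists.

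### *Contributions*

This paper answers that question for a non-flat body in free space, with throttles in $[0,1]$ and full state measurement.

1. Theorem 10 lists all layouts that admit a robust global hybrid stabilizer. The proof of necessity uses only open-loop trajectories, so the other layouts cannot be asymptotically stabilized by a controller of any kind.
2. The same theorem identifies the layouts for which the distance travelled can be made to vanish with the initial error. For these, a body released at rest can be brought to the target along a nearly shortest path.
3. Theorem 11 shows that the least number of thrusters is three, or four for spherical inertia. Theorem 12 adds small-time local controllability and exponential convergence for the three-thruster layouts.

The controller uses a timer and countably many modes. We prove that it exists, but do not give it in closed form.

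### *Notation*

| Symbol | Meaning |
|---|---|
| $G$ | group $\mathrm{Spin}(3)\ltimes\mathbb R^3$ of unit dual quaternions |
| $V$ | space $\mathbb R^3\times\mathbb R^3$ of twists $\xi=(\omega,v)=\omega+\varepsilon v$ |
| $R$ | rotation matrix of the pose $q\in G$ |
| $\exp(t\xi)$ | solution of $\dot q=\frac12q\xi$ with $q(0)=1$ |
| $\mathcal A$ | target set $\{\pm1\}\times\{0\}\subset G\times V$ |

All cones are closed and convex.

## 2. Preliminaries

### 2.1. Rigid body dynamics

Take unit mass, place the body frame at the center of mass, and let $J$ be the inertia matrix. At full throttle, actuator $i\in\{1,\dots,m\}$ applies a force $f_i$ and a torque $\tau_i$. These vectors are arbitrary. A *thruster* at the point $r_i$ has $\tau_i=r_i\times f_i$, and a reversible actuator counts as two. The state $x=(q,\xi)$ obeys
$$
\dot q=\tfrac12q\xi,\qquad \dot\xi=Q(\xi)+\sum_iu_iY_i, \tag{1}
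$$
where
$$
Q(\omega,v)=(E(\omega),v\times\omega),\quad E(\omega)=J^{-1}(J\omega\times\omega),\quad Y_i=(y_i,f_i),\quad y_i=J^{-1}\tau_i .
$$
An input is *admissible* if $u_i\in[0,1]$ for all $i$. Discarding position and $v$ leaves the *attitude system*.

In right-handed principal axes $e_1,e_2,e_3$,
$$
E(\omega)=(c_1\omega_2\omega_3,\ c_2\omega_3\omega_1,\ c_3\omega_1\omega_2),\qquad c_1=(J_2-J_3)/J_1\ \text{and cyclically}.
$$
**Throughout, the body is not flat:** its principal moments satisfy the strict triangle inequalities, that is, $|c_k|<1$.

Since $J\omega\cdot E(\omega)=0$, a nonzero $E(\omega)$ is never parallel to $\omega$. Write $E_a=DE(a)$ and $A_n=DQ(n)$. Then
$$
Q(n+\xi)=Q(n)+A_n\xi+Q(\xi),\qquad A_{(a,b)}(\omega,v)=(E_a\omega,\ v\times a+b\times\omega). \tag{2}
$$

The norm $\|\xi\|^2=\omega\cdot J\omega+|v|^2$ defines a complete left-invariant metric on $G$, whose geodesics are the free motions. Put $|x|_{\mathcal A}=\max\{\operatorname{dist}(q,\pm1),\|\xi\|\}$. The *travel* of a trajectory is its length $\int\|\xi\|\,dt$.

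Left translations of $q$ preserve trajectories. So does the *scaling*
$$
(q(t),\xi(t),u(t))\mapsto(q(\rho t),\ \rho\xi(\rho t),\ \rho^2u(\rho t)),\qquad\rho>0,
$$
which also preserves travel. Finally, for every $\beta\in\mathbb R$,
$$
\frac d{dt}\,R(v-\beta J\omega)=R\sum_iu_i(f_i-\beta\tau_i). \tag{3}
$$

### 2.2. Separatrix planes and saturated cones

Suppose that the principal moments are distinct and $J_2$ is the middle one. The equation $c_3\omega_1^2=c_1\omega_3^2$ then defines two *separatrix planes*, and $E$ maps each into itself. If two moments coincide, there are no separatrix planes. It is classical that every solution of $\dot\omega=E(\omega)$ outside the separatrix planes is periodic or constant.

**Lemma 1.** *Let $\Omega=\nu^\perp$ be a plane with $E(\Omega)\subset\Omega$. Then there is $\ell\in\mathbb R^3$ such that*
$$
\nu\cdot E(\omega)=(\ell\cdot\omega)(\nu\cdot\omega)\quad\text{for all }\omega . \tag{4}
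$$

1. *$\ell\ne0$ if and only if $\Omega$ is a separatrix plane. In that case $e=\ell/|\ell|$ lies on the middle axis, and $\Omega=\operatorname{span}(e,d)$ with $d\perp e$, $E(d)\in\mathbb Re$ and $E_ed=-|\ell|d$.*
2. *If $F:\Omega\to\mathbb R^3$ is linear and $FE(\omega)=F\omega\times\omega$ on $\Omega$, then $F=\beta J$ on $\Omega$ for some $\beta$.*

*Proof.* A quadratic form vanishing on $\nu^\perp$ is divisible by $\nu\cdot\omega$, which gives (4). Comparing coefficients gives $\nu_i\ell_i=0$ and $c_k\nu_k=\nu_i\ell_j+\nu_j\ell_i$ for distinct $i,j,k$.

If $\ell=0$, then $c_k\nu_k=0$ for all $k$. Hence $\Omega$ lies in an eigenspace of $J$, is not a separatrix plane, and satisfies $E(\Omega)=0$. In item 2 we get $F\omega\times\omega=0$, so $F$ is scalar on $\Omega$, as is $J$.

If $\ell\neq0$, say $\ell_2\ne0$, then $\nu_2=0$, $c_1\nu_1=\ell_2\nu_3$ and $c_3\nu_3=\ell_2\nu_1$. Hence $\nu_1\nu_3\ne0$, $\ell_1=\ell_3=0$, $c_1c_3=\ell_2^2$ and $c_1\nu_1^2=c_3\nu_3^2$. Item 1 follows with $d=(\nu_3,0,-\nu_1)$.

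For item 2 in this case, $E(e)=0$ gives $Fe\in\mathbb Re$. Since $J$ satisfies the same identity as $F$, we may subtract a multiple of $J$ and assume $Fe=0$. Polarizing at $(e,d)$ gives $-|\ell|Fd=Fd\times e$, so $Fd=0$. ∎

Call a cone $C\subset V$ *saturated* if $Q(C\cap-C)\subset C$. Let $K$ be the smallest saturated cone containing all $Y_i$, and let $L=K\cap-K$.

To compute $K$, let $K_0$ be the cone generated by the $Y_i$, and let $K_{j+1}$ be generated by $K_j$ and $Q(K_j\cap-K_j)$. The recursion stops when the dimension of $K_j\cap-K_j$ stops growing, so $K=K_7$.

Define $K^{\rm att}\subset\mathbb R^3$ in the same way from $E$ and the $y_i$. Since $K^{\rm att}\times\mathbb R^3$ is saturated, it contains $K$.

**Lemma 2.** *Let $C$ be saturated and put*
$$
L_C=C\cap-C,\qquad N=\{n\in L_C:Q(n)\in L_C\},\qquad W=\{b:(0,b)\in L_C\}.
$$
*Let $\Omega$ be the image of $L_C$ under $(\omega,v)\mapsto\omega$, and let $\Pi$ be the orthogonal projection onto $L_C^\perp$.*

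1. *$A_nL_C\subset L_C$ for every $n\in N$.*
2. *If $W\ne0$ and $W\neq\mathbb R^3$, there is a unit vector $e$ with $\Omega\subset\mathbb Re$ and $W\in\{\mathbb Re,e^\perp\}$.*
3. *If $C\ne V$, there is a linear form $\lambda\ne0$ that vanishes on $L_C$ and satisfies $\lambda(k)\ge\|\Pi k\|$ on $C$. Moreover, $N$ is a subspace and $\lambda\circ Q>0$ on $L_C\setminus N$.*

*Proof.* For $l\in L_C$ and $t\in\mathbb R$, the vector $Q(l)+tA_nl=Q(l+tn)-t^2Q(n)$ lies in $C$. Divide by $|t|$ and let $t\to\pm\infty$ to get item 1.

Since $\{0\}\times W\subset N$, item 1 gives $b\times\omega\in W$ for $b\in W$ and $\omega\in\Omega$. A skew map preserving $W$ also preserves $W^\perp$. One of these is a line $\mathbb Re$, which forces $\omega\in\mathbb Re$.

The cone $\Pi C=C\cap L_C^\perp$ contains no line, so $\lambda$ exists. The quadratic form $\lambda\circ Q$ is nonnegative on $L_C$, and its zero set there is $N$. ∎

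### 2.3. Constraints on pose stabilization

We use the hybrid systems of [6]. A controller has a state $z$ in a closed set $Z\subset\mathbb R^p$. In closed loop, $x$ flows by (1) with admissible inputs and is unchanged at jumps. The controller is a *robust global stabilizer* if:

- the closed loop satisfies the hybrid basic conditions, recalled in the Appendix;
- from every point of $G\times V\times Z$ there is a solution, and all maximal solutions are unbounded in ordinary time;
- $\mathcal A\times Z_0$ is globally asymptotically stable for some nonempty compact $Z_0\subset Z$.

By Theorem A of the Appendix, such a controller is robust to noise and modeling errors in the sense used in [1]. It has *vanishing travel* if the total travel tends to zero, uniformly over solutions, as the initial condition tends to $\mathcal A\times Z_0$.

The relevant conditions on the layout are the following. In them, $\Sigma$ denotes a separatrix plane.

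**(a)** $K=V$.

**(b)** $L=\Sigma\times\mathbb R^3$.

**(c)** $L=\{(\omega,\beta J\omega):\omega\in\Sigma\}$ for some $\beta\in\mathbb R$, and the cone generated by the vectors $f_i-\beta\tau_i$ contains a line.

**(d)** $L=\mathbb R(e,pe)\oplus(\{0\}\times W)$, where $e$ is a unit eigenvector of $J$, $p\in\mathbb R$ and $W\in\{\mathbb Re,e^\perp\}$. In addition, $K^{\rm att}$ equals $\mathbb R^3$ or contains a separatrix plane.

Each of them implies that $K^{\rm att}$ equals $\mathbb R^3$ or contains a separatrix plane.

A *monotone function* is a smooth function $\Phi(q,\xi)=\alpha(q)\xi$, defined for $q$ near $1$ and linear in $\xi$, such that $\alpha(1)\ne0$ and $\Phi$ never decreases along (1).

Such a function excludes a stabilizer. Indeed, start at $(1,\xi_0)$ with $z\in Z_0$, where $\xi_0$ is small and $\alpha(1)\xi_0>0$. Stability keeps $q$ near $1$, and attractivity then requires $\Phi\to0$, which is impossible.

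**Lemma 3.** *Let $C\ne V$ be saturated and contain all $Y_i$. If $N$ is an abelian subalgebra and the maps $A_n$, $n\in N$, commute, then a monotone function exists. The same holds for the attitude system.*

*Proof.* Near $1$, write $q=\exp(\eta)\exp(n)$ with $\eta\in N^\perp$ and $n\in N$. For a constant $\kappa>0$, set
$$
\alpha(q)=\big(\lambda+\kappa\langle\Pi\eta,\Pi\,\cdot\,\rangle\big)\circ e^{-A_n}.
$$
By Lemma 2, $\alpha$ and its derivatives vanish on $L_C$. Each $Y_i$ either lies in $L_C$ or has $\lambda(Y_i)>0$. Hence $\alpha(q)Y_i\ge0$ near $1$, and
$$
\dot\Phi\ge S_q(\xi):=(D_\xi\alpha)\xi+\alpha Q(\xi),
$$
where $D_\xi$ is the derivative along $t\mapsto q\exp(t\xi)$.

The commutation hypotheses give $D_n\alpha=-\alpha A_n$ for $n\in N$. Together with (2), this yields $S_q(\xi+n)=S_q(\xi)$. It therefore suffices to examine $S_q$ on $N^\perp$. There
$$
S_1(\xi)=\kappa\|\Pi\xi\|^2+\lambda Q(\xi).
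$$
The second term is positive at every nonzero $\xi\in N^\perp$ at which the first vanishes. Thus $S_1$ is positive definite on $N^\perp$ for large $\kappa$, and so is $S_q$ for $q$ near $1$.

Only items 1 and 3 of Lemma 2 were used, and their proofs apply equally to $E$. ∎

**Theorem 4.** *If a robust global stabilizer exists, then one of (a)–(d) holds. If it has vanishing travel, then (a) holds.*

*Proof.* We begin with an observation on attitude.

(∗) *If a saturated cone $C'\ne\mathbb R^3$ contains all $y_i$ and contains no separatrix plane, then a monotone function exists.*

If the subspace $N$ of $C'$ has dimension at most one, Lemma 3 applies. Otherwise $C'\cap-C'$ is an $E$-invariant plane $\nu^\perp$ with $\ell=0$. By (4), one of $\pm\nu\cdot\omega$ is monotone.

Now assume that (a)–(d) all fail, and apply Lemma 2 to $K$.

*Case $W=\mathbb R^3$.* Here $K=C'\times\mathbb R^3$ with $C'\ne\mathbb R^3$ saturated. Since (b) fails, (∗) applies.

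*Case $\dim W\in\{1,2\}$.* We have $\{0\}\times W\subset N\subset L$ and $\dim L\le\dim W+1$. If $N=\{0\}\times W$, then $N$ is abelian and $A_nA_{n'}=0$ for $n,n'\in N$, so Lemma 3 applies.

Otherwise $N=L$, and $L$ contains a vector $(e,b)$. From $(E(e),b\times e)\in L$ we get $E(e)=0$ and $b\times e\in W$. Thus $e$ is an eigenvector of $J$, and $L$ has the form in (d). Since (d) fails, (∗) applies to $K^{\rm att}$.

*Case $W=0$.* Now $L$ is the graph of a linear map $F:\Omega\to\mathbb R^3$. By Lemma 3, we may assume $\dim N\ge2$.

If $\Omega=\mathbb R^3$, put $w=P\xi:=v-F\omega$. Then
$$
\dot w=w\times\omega+k,\qquad k=P\Big(Q(\omega,F\omega)+\sum_iu_iY_i\Big)\in PK .
$$
Hence $\frac d{dt}Rw=Rk$. Since $\ker P=L$, the cone $PK$ contains no line. Choose $\mu\ne0$ with $\mu\cdot k\ge|k|$ on $PK$. Then $\mu\cdot Rw$ is monotone near $R=I$.

If $\dim\Omega=2$, then $N=L$. Thus $\Omega=\nu^\perp$ is $E$-invariant, and $F=\beta J$ by Lemma 1. Put $w=v-\beta J\omega$.

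- If $\Omega$ is a separatrix plane, the cone generated by the $f_i-\beta\tau_i$ contains no line, because (c) fails. By (3), some $\mu\cdot Rw$ is monotone.
- Otherwise $\ell=0$. The map $\xi\mapsto(\nu\cdot\omega,w)$ has kernel $L$, so it sends $K$ to a cone without lines. By (3) and (4), the derivative of $(\nu\cdot\omega,Rw)$ is $\operatorname{diag}(1,R)$ applied to an element of this cone. Again a suitable linear form gives a monotone function.

This proves the first assertion.

For the second, suppose $K\ne V$ and write $\xi=l+w$ with $w=\Pi\xi$. Then
$$
\dot w=B(t)w+k(t),\qquad B=\Pi\big(A_l+\tfrac12A_w\big),\qquad k=\Pi\Big(Q(l)+\sum_iu_iY_i\Big)\in\Pi K .
$$
On $L^\perp$, solve $\dot\alpha=-\alpha B$ with $\alpha(0)=\lambda$. Since $\|B\|\le\mathrm{const}\cdot\|\xi\|$, small total travel implies $\|\alpha(t)-\lambda\|\le1$ for all $t$. Then $\frac d{dt}(\alpha w)=\alpha k\ge0$. A trajectory of small travel with $\lambda(\xi(0))>0$ therefore cannot tend to rest. ∎

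## 3. Prior work on pose stabilization

For attitude alone, Crouch [8] characterized controllability by reversible torques, and Coron and Keraï [9] constructed local time-varying stabilizers with two such torques. For a planar body, Lynch [10] showed that three one-way thrusters give small-time local controllability at rest. In space, Yoshimura, Matsuno and Hokamoto [11] designed position and attitude maneuvers with four thrusters. Yoshimura and Kojima [12] review three-thruster attitude maneuvers and their extension to position, and note that controllability with three thrusters had not been rigorously proved.

The closest general results concern mechanical systems. The recursion for $K$ is that of Barbero-Liñán and Sigalotti [7], started here from one-way inputs. They use it as a sufficient condition for approximate open-loop tracking with unbounded inputs. Bullo and Lewis [13] use the definiteness of a vector-valued quadratic form to obtain low-order conditions for and against local controllability. Theorem 4 must also handle semidefinite forms, and trajectories of unlimited duration and length.

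Several standard ideas are used below. The slides of Section 4.1 are the kinematic motions of Bullo and Lynch [14]. Enlarging the set of available vector fields and reversing a recurrent drift are classical [15], and Theorem 12 uses Coron's return method [18]. Prieur, Goebel and Teel [16], building on [17], proved that asymptotic controllability implies robust hybrid stabilizability. We give a sampled variant of their construction because we also need to bound the travel. The main new step is to decide which layouts are asymptotically controllable.

## 4. Hybrid control law for robust global pose stability

### 4.1. Fast maneuvers

In this subsection, inputs are piecewise constant and nonnegative, with no upper bound.

Let $\Gamma\subset G$ be compact, let $g\in G$, and let $\Psi:V\to V$ be continuous. The pair $(g,\Psi)$ is *realizable in $\Gamma$* if, for every compact $D\subset V$ and every $\delta>0$, a single input has the following property. For all $\xi_0\in D$, the trajectory from $(1,\xi_0)$ keeps its pose within $\delta$ of $\Gamma$ and ends within $\delta$ of $(g,\Psi(\xi_0))$.

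By left invariance and continuity, concatenation realizes
$$
(g_1,\Psi_1)(g_2,\Psi_2):=(g_1g_2,\ \Psi_2\circ\Psi_1)\quad\text{in }\Gamma_1\cup g_1\Gamma_2 . \tag{5}
$$

Call $\Psi$ a *move* if $(1,\Psi)$ is realizable in $\{1\}$. If $(1,\Psi_j)$ is realizable in sets shrinking to $\{1\}$ and $\Psi_j\to\Psi$ locally uniformly, then $\Psi$ is a move.

A vector $k$ is a *kick* if $\xi\mapsto\xi+k$ is a move. It is a *short kick* if the travel can also be made less than $\delta$. Let $\mathcal K$ be the set of kicks. Conjugating a kick shows that
$$
\Psi\mathcal K\subset\mathcal K\quad\text{if }\Psi\text{ is linear and both }\Psi\text{ and }\Psi^{-1}\text{ are moves}. \tag{6}
$$

**Lemma 5.** *The kicks form a saturated cone containing $K$, and so do the short kicks. If $n,-n,-Q(n)\in\mathcal K$, then for every $s\in\mathbb R$ the* slide *$(\exp(sn),e^{sA_n})$ is realizable in the arc $\{\exp(tsn):0\le t\le1\}$.*

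*Proof.* Both sets are closed by definition. They are stable under addition by concatenation, and under positive multiples by scaling. The input $u_i=\sigma$, applied for time $1/\sigma$, realizes the short kick $Y_i$ as $\sigma\to\infty$.

Suppose $\pm n$ are kicks. Kick by $\sigma n$, coast for time $\sigma^{-2}$, and kick by $-\sigma n$. During the coast, put $\xi=\sigma n+\zeta$ and $\theta=\sigma^2t\in[0,1]$. Then
$$
d\zeta/d\theta=Q(n)+\sigma^{-1}A_n\zeta+\sigma^{-2}Q(\zeta),
$$
and the coast has travel $O(1/\sigma)$. So $Q(n)$ is a kick, and it is short if $\pm n$ are.

For the slide, we may assume $s>0$, replacing $n$ by $-n$ if necessary. Kick by $\sigma n$. Next, alternate brief coasts with small kicks along $-Q(n)$. By the Lie–Trotter formula, this follows $\dot\xi=Q(\xi)-\sigma^2Q(n)$ for time $s/\sigma$ as accurately as desired. With $\theta=\sigma t$, that motion is
$$
d\zeta/d\theta=A_n\zeta+\sigma^{-1}Q(\zeta),\qquad dq/d\theta=\tfrac12q(n+\sigma^{-1}\zeta).
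$$
Finish with the kick $-\sigma n$ and let $\sigma\to\infty$. ∎

A small closed loop of slides restores the pose but may change the twist. Repeating such loops accounts for the exceptional families.

**Lemma 6.** *Let $\Sigma=\nu^\perp$ be a separatrix plane, and suppose that $\mathcal K$ contains $L_\beta=\{(\omega,\beta J\omega):\omega\in\Sigma\}$. For every $c>0$ there is a linear move that multiplies $\nu\cdot\omega$ by $c$ and preserves $v-\beta J\omega$. Its inverse is also a move.*

*Proof.* Since $Q(L_\beta)\subset L_\beta$, all slides along $L_\beta$ are available. They are one-parameter subgroups of $G\times GL(V)$ with the product (5). Let $\hat{\mathfrak g}$ be the Lie algebra generated by the pairs $(n,A_n)$, $n\in L_\beta$.

If $(0,H)\in\hat{\mathfrak g}$, then $e^{sH}$ is a move for every $s$. Indeed, by Theorem B of the Appendix, $(1,e^{sH/M})$ is a product of slides whose pose path shrinks to $\{1\}$ as $M\to\infty$. Repeat this loop $M$ times.

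Put $\tilde\nu(\xi)=\nu\cdot\omega$. For $n=(a,\beta Ja)\in L_\beta$, equation (4) gives $\tilde\nu A_n=(\ell\cdot a)\tilde\nu$. Hence every $(X,H)\in\hat{\mathfrak g}$ satisfies $\tilde\nu H=\chi(X,H)\tilde\nu$, where $\chi$ is linear and vanishes on brackets. Taking $a=\ell$ shows $\chi\ne0$.

The Lie algebra $\mathfrak g$ generated by $L_\beta$ projects onto $\mathfrak{so}(3)$. The kernel is a rotation-invariant space of translations, so $\mathfrak g$ is isomorphic to $\mathfrak{so}(3)$ or $\mathfrak{se}(3)$. In both cases $[\mathfrak g,\mathfrak g]=\mathfrak g$, so $\chi$ cannot descend to $\mathfrak g$. Therefore some $(0,H)\in\hat{\mathfrak g}$ has $\chi=1$, and $e^{sH}$ multiplies $\tilde\nu$ by $e^s$.

Finally, $w(\xi)=v-\beta J\omega$ satisfies $w(A_n\xi)=w(\xi)\times a$. Thus slides conserve $Rw$, and closed loops of slides conserve $w$. ∎

**Lemma 7.** *If one of (a)–(d) holds, then $\mathcal K=V$ or $\mathcal K\supset\Sigma\times\mathbb R^3$ for a separatrix plane $\Sigma$.*

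*Proof.* Cases (a) and (b) follow from $K\subset\mathcal K$. Put $W'=\{b:\pm(0,b)\in\mathcal K\}$.

In case (c), use $(\nu\cdot\omega,\ v-\beta J\omega)$ as coordinates on $V/L_\beta$. Apply (6) and Lemma 6 to $Y_i$, and let $c\to0$. This gives $(0,f_i-\beta\tau_i)\in\mathcal K$, so $W'\ne0$. Lemma 2(2), applied to $\mathcal K$, yields $W'=\mathbb R^3$.

In case (d), $Q(L)\subset L$, so all slides along $L$ are available. Let $n=(e,pe)$, let $b\in W$, and let $R_\theta$ be the rotation by $\theta$ about $e$. Perform the slides
$$
\exp(\theta n),\quad\exp(0,R_\theta^{-1}b),\quad\exp(-\theta n),\quad\exp(0,-b).
$$
The pose returns to $1$. By (2), $e^{\theta A_n}$ is block triangular with diagonal blocks $e^{\theta E_e}$ and $R_\theta^{-1}$, while a translation by $b$ adds $b\times\omega$ to $v$. The loop therefore acts by
$$
(\omega,v)\mapsto\big(\omega,\ v+b\times(R_\theta e^{\theta E_e}-I)\omega\big).
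$$
Take $\theta=1/M$, replace $b$ by $b/M$, and repeat $M^2$ times. In the limit we obtain the move
$$
(\omega,v)\mapsto(\omega,\ v+b\times T\omega),\qquad T\omega=e\times\omega+E_e\omega .
$$
Since $b\in W$ may be arbitrarily large and of either sign, (6) gives $b\times Ty_i\in W'$.

In principal axes with $e=e_3$,
$$
T\omega=((c_1-1)\omega_2,\ (c_2+1)\omega_1,\ 0).
$$
The body is not flat, so $\ker T=\mathbb Re$. Some $y_i$ lies outside $\mathbb Re$, since otherwise $K^{\rm att}\subset\mathbb Re$. For this $i$, $Ty_i$ is a nonzero vector of $e^\perp$, and $b\times Ty_i\notin W$ for some $b\in W$.

Thus $W'\supsetneq W$, and Lemma 2(2) gives $W'=\mathbb R^3$. So $\mathcal K=C'\times\mathbb R^3$, where $C'$ is saturated and contains the $y_i$. Hence $C'\supset K^{\rm att}$. ∎

### 4.2. Steering with bounded inputs

The *cost* of a trajectory is the largest of $\sup|x|_{\mathcal A}$, $\sup\max_iu_i$ and, when (a) holds, its travel.

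**Lemma 8.** *Assume one of (a)–(d), and let $\delta\in(0,1)$.*

1. *Every state can be steered arbitrarily close to $\mathcal A$ by admissible inputs.*
2. *For all states in some neighborhood of $\mathcal A$, this can be done at cost less than $\delta$.*
3. *Under (a), for a state $(q,0)$ it can be done with travel less than $\operatorname{dist}(q,\pm1)+\delta$.*

*Proof.* *Step 1: unbounded inputs.* By Lemma 7, slides are available along $V$ or along $\Sigma\times\mathbb R^3$. Either space generates the Lie algebra of $G$, so by Theorem B slides bring any pose to $1$. If $\mathcal K=V$, a kick then removes the twist. Otherwise Lemma 6, with $\beta=0$, makes $\nu\cdot\omega$ arbitrarily small, and a kick removes the rest.

Thus every state can be steered arbitrarily close to $(1,0)$. Theorem B also gives a compact neighborhood $B$ of $1$ such that, from $B\times V$, the pose can be kept at distance less than $\delta/2$ from $1$.

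*Step 2: item 2, apart from travel.* Let $B'\subset B$ be a neighborhood of $1$. By compactness, finitely many inputs suffice to steer each state of $B\times\{\|\xi\|\le1\}$ into $B'\times\{\|\xi\|\le\frac12\}$, with the same bound on the pose.

Scaling gives $\rho(B')>0$ with the following property. For all $\rho\le\rho(B')$, each state of $B\times\{\|\xi\|\le\rho\}$ can be steered into $B'\times\{\|\xi\|\le\rho/2\}$ with inputs, speed and pose error below $\delta/2$.

Start in $B\times\{\|\xi\|\le\rho(B)\}$. Iterate with $B'=B$ until the speed is small enough, and then use an arbitrarily small $B'$. Left translation by $-1$ handles the other point of $\mathcal A$.

*Step 3: travel under (a).* Every vector is a short kick. Let $b_1,\dots,b_6$ be an orthonormal basis of $V$, and fix inputs realizing these kicks accurately on a large ball. Scale the $j$th input by $\rho_j\in[1,3]$, concatenate them, and finish with the short kick $-2\sum b_j$. Put $\zeta=\sum(\rho_j-2)b_j$.

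Given $\gamma>0$, the accuracy can be chosen so that the following holds for all $\|\xi_0\|\le\frac13$. The travel is below $\gamma$, and the final twist $\phi(\zeta)$ is continuous in $\zeta$ and within $\frac13$ of $\xi_0+\zeta$.

For $\|\xi_1\|\le\frac13$, the map $\zeta\mapsto\zeta-\phi(\zeta)+\xi_1$ sends the unit ball into itself. By Brouwer's theorem, $\xi_1$ is reached exactly. These inputs and speeds are uniformly bounded. After scaling, any two sufficiently small twists are joined exactly with travel, speed and input below $\gamma$.

From $(q,0)$, use this to acquire a small twist along a minimizing geodesic to $\{\pm1\}$, coast for the length of that geodesic, and stop. As $\gamma\to0$, the endpoint tends to $\mathcal A$ and the cost is at most $\operatorname{dist}(q,\pm1)+o(1)$. This proves item 3. It also completes item 2, since a small initial twist can first be stopped at small cost.

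*Step 4: removing a large spin.* Let $\mathcal R$ be the closure of the set of angular velocities reachable from $\omega_0$ by admissible inputs. It is forward invariant under $E$ and under each $E+y_i$. We claim $0\in\mathcal R$.

Suppose first that no separatrix plane contains $\omega_0$ and all $y_i$. By (4), a separatrix plane containing all $y_i$ but not $\omega_0$ is never met. One that misses some $y_i$ is left by an arbitrarily short pulse. Hence periodic or fixed points of $E$ are dense in $\mathcal R$, and $\mathcal R$ is also invariant under $-E$.

By the Lie–Trotter formula, $\mathcal R$ is then invariant under all nonnegative combinations of $\pm E$ and the $E+y_i$. These include the vector fields of all unbounded nonnegative inputs, so Step 1 gives $0\in\mathcal R$.

Suppose instead that a separatrix plane $\Sigma$ contains $\omega_0$ and all $y_i$. Then $\mathcal R\subset\Sigma$ and $K^{\rm att}=\Sigma$. Write $\omega=ae+sd$ as in Lemma 1. The free motion is
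$$
\dot a=\kappa s^2,\qquad\dot s=-|\ell|as,
$$
where $\kappa>0$ by conservation of energy. Unless $s=0$, it converges to a positive multiple of $e$.

The half-plane $\{a\ge0\}$ and the line $\mathbb Re$ are saturated. Therefore some $y_i$ has a negative $e$-component, and some $y_j$ has a nonzero $d$-component.

Let $\omega^*\in\mathcal R$ have least energy, and suppose $\omega^*\ne0$. Then $\mathcal R$ contains the positive multiple of $e$ with the same energy. To see this, follow the free motion, preceded if $\omega^*\in\mathbb Re$ by a pulse of $u_j$ whose length tends to zero. At that multiple of $e$, the input $u_i$ lowers the energy. This contradiction proves the claim.

*Step 5: item 1.* By Step 2 and left invariance, there is $\rho_0>0$ such that every state $(q,\omega,v)$ with $|\omega|,|v|\le\rho_0$ can be steered arbitrarily close to $(q,0)$. By Step 4, we may assume $|\omega|\le\rho_0$.

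If $|v|>\rho_0$, apply the input designed for $(q,\omega,\rho_0v/|v|)$. The attitude motion and, by (3), the change in $Rv$ do not depend on $v$. So $\omega$ ends up small, and $|v|$ drops by almost $\rho_0$. After finitely many repetitions, we can approach some rest state $(q',0)$ as closely as we wish.

Step 1 steers $(q',0)$ close to $\mathcal A$, and scaling makes that input admissible. By continuity, it also works from nearby states. ∎

### 4.3. The control law

Assume one of (a)–(d), and fix $\delta\in(0,1)$. Choose $r_1>r_2>\dots\to0$ such that states with $|x|_{\mathcal A}\le r_k$ can be steered arbitrarily close to $\mathcal A$ at cost below $2^{-k-1}\delta$. The *level* $k(x)$ of $x\notin\mathcal A$ is the largest $k$ with $|x|_{\mathcal A}\le r_k$, or $0$ if there is none.

For each $x\notin\mathcal A$, choose a *plan*. It consists of a continuous admissible input of positive integer duration, and a closed ball about $x$ of positive radius at most $|x|_{\mathcal A}/2$. For every $x'$ in the ball, we require $k(x')\le k(x)$ and the following.

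- **(P1)** The trajectory from $x'$ ends at distance less than $r_{k(x')+1}$ from $\mathcal A$.
- **(P2)** If $k(x')\ge1$, its cost is less than $2^{-k(x')}\delta$.
- **(P3)** If (a) holds and $x'=(q,0)$, its travel is less than $\operatorname{dist}(q,\pm1)+\delta$.

Plans exist by Lemma 8. A final slow coast makes the duration an integer, approximation in $L^1$ makes the input continuous, and strict inequalities persist on a small ball.

From each compact shell $\{2^j\le|x|_{\mathcal A}\le2^{j+1}\}$, $j\in\mathbb Z$, select finitely many plans whose half-radius balls cover it. Cut each selected plan into unit intervals, called *modes*. Label the modes by distinct positive numbers $h$, using labels in $[2^j,2^{j+1})$ for shell $j$. Add the idle mode $h=0$, with input $U_0=0$. The set $\Lambda$ of labels is closed and accumulates only at $0$.

Suppose that $h$ is the interval $[i,i+1]$ of a plan. Let $U_h:[0,1]\to[0,1]^m$ be its input, and let $h'$ be the next mode of the plan, if there is one. Shrink the ball of the plan by the factor $1-2^{-i-1}$, and let $S_h$ be its image at time $i$ under the plan. Then $U_h$ carries $S_h$ into the interior of $S_{h'}$.

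For $x\notin\mathcal A$, let $I(x)$ be the set of first modes $h$ with $x\in S_h$. On $\mathcal A$, put $I(x)=\{0\}$.

The controller state is $z=(h,s)\in Z=\Lambda\times[0,1]$. It flows by
$$
u=U_h(s),\qquad\dot h=0,\qquad\dot s=1, \tag{7}
$$
and, when $s=1$, it jumps by
$$
s^+=0,\qquad h^+\in\begin{cases}\{h'\},&h'\text{ exists and }x\in\operatorname{int}S_{h'},\\ \{h'\}\cup I(x),&h'\text{ exists and }x\in\partial S_{h'},\\ I(x),&\text{otherwise.}\end{cases} \tag{8}
$$
The margin between successive sets $S_h$ plays the role of the hysteresis in [1].

**Lemma 9.** *The closed loop (1), (7), (8) satisfies the hybrid basic conditions.*

*Proof.* The flow and jump sets are closed. By (P2), as $h\to0$ the input $U_h$ tends uniformly to zero and $S_h$ shrinks to $\mathcal A$. In particular, the flow map is continuous.

The selected balls are locally finite outside $\mathcal A$, and every label in $I(x)$ is at most $4|x|_{\mathcal A}$. Hence $I$ is locally bounded, with nonempty values and closed graph. Since $h'\le2h$, the jump map is locally bounded.

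For fixed $h$, the graph of the jump map is closed. Along a convergent sequence in the graph with $h\to0$, pass to a subsequence on which either $h^+\in I(x)$, or $h^+=h'$ and $x\in S_{h'}$. In the second case $x\to\mathcal A$ and $h^+\to0$. In both cases the limit satisfies $h^+\in I(x)$, as required for $h=0$. ∎

**Theorem 10.** *A non-flat rigid body with dynamics (1) admits a robust global stabilizer if and only if one of (a)–(d) holds. It admits one with vanishing travel if and only if (a) holds.*

*Under (a), for every $\delta>0$ this stabilizer can be chosen so that all solutions from $(q,0)$ with $z\in Z_0$ have total travel at most $\operatorname{dist}(q,\pm1)+2\delta$.*

*Proof.* Necessity is Theorem 4. For sufficiency, we may assume $\delta<1$. Use (7)–(8) with $Z_0=\{0\}\times[0,1]$. Lemma 9 gives the basic conditions. The speed grows at most linearly, and jumps are one time unit apart, so maximal solutions are unbounded in ordinary time.

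After the first jump, either $x\in\mathcal A$ and $h=0$, which persists forever, or $x\in S_h$. In the second case, $x$ lies on a trajectory of the current plan issued from its ball, and (8) forces completion of that plan. The controller then idles on $\mathcal A$ or starts a new plan.

By (P1), the levels at which successive plans start increase strictly. By (P2), $x\to\mathcal A$. The labels used in a plan are at most $4|x|_{\mathcal A}$, evaluated at its start, so $h\to0$ as well.

Suppose that $(x,h)$ starts near $\mathcal A\times\{0\}$. It stays near this set until the first jump, and the next label is small. The plan then followed is issued from a state of large level $k$. By (P1) and (P2), all later costs add up to at most $2^{1-k}\delta$. This proves stability and, under (a), vanishing travel.

Finally, start from $(q,0)$ with $z\in Z_0$. Nothing moves before the first jump. By (P3), the first plan has travel below $\operatorname{dist}(q,\pm1)+\delta$. The later plans add at most $\sum_{k\ge1}2^{-k}\delta=\delta$. ∎

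**Remark.** Measurement noise cannot make the controller chatter, because it switches only once per time unit. In cases (b)–(d), no stabilizer satisfies an exponential bound whose prefactor vanishes with the initial error and whose rate is fixed. Such a bound would give vanishing travel.

## 5. Thruster layouts

**Theorem 11.** *For a non-flat body, the least number of thrusters that admits a robust global stabilizer is three if $J$ is not a multiple of the identity, and four if it is. Both numbers are attained with vanishing travel.*

*Explicitly, let $J_1\ne J_3$, and let $r=(r_1,0,r_3)$ satisfy*
$$
r_1r_3\ne0,\qquad J_3(J_1-J_2)r_3^2\ne J_1(J_2-J_3)r_1^2 . \tag{9}
$$
*Then any three thrusters at $r$ whose forces positively span the plane $\operatorname{span}(e_2,Jr)$ satisfy (a).*

*Proof.* *Lower bounds.* With at most two actuators, the cone generated by the $y_i$ either contains no line or equals a line $\mathbb Ry$. In the first case it is saturated. In the second, $K^{\rm att}=\mathbb Ry+\mathbb R_{\ge0}E(y)$. Neither cone contains a plane, so (a)–(d) fail.

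If $J$ is scalar, then $E=0$ and there are no separatrix planes. The $y_i$ must then positively span $\mathbb R^3$, which takes four vectors.

*Three thrusters.* Points satisfying (9) exist because $J_1\ne J_3$. Put
$$
\omega=J^{-1}(r\times e_2)=(a,0,b),\qquad a=-r_3/J_1,\qquad b=r_1/J_3 .
$$
Then $c_2ab\ne0$ and $c_3a^2\ne c_1b^2$. The thrust plane is $\omega^\perp$, so
$$
K_0=\{(J^{-1}(r\times f),f):f\perp\omega\}\subset L .
$$
Let $n=(\omega,e_2)\in K_0$. Since
$$
r\times(e_2\times\omega)=(r\cdot\omega)e_2=J\omega\times\omega,
$$
we have $Q(n)\in K_0$. By Lemma 2(1), $L$ is invariant under $A=A_n$. It remains to show that the vectors $A^jn$ span $V$.

Split $V=V_1\oplus V_2$, with coordinates $(\omega_1,\omega_3,v_2)$ on $V_1$ and $(\omega_2,v_1,v_3)$ on $V_2$. By (2), $A$ maps each summand into the other, with matrices
$$
A|_{V_1}=\begin{pmatrix}c_2b&c_2a&0\\0&1&b\\-1&0&-a\end{pmatrix},\qquad A|_{V_2}=\begin{pmatrix}c_1b&0&0\\c_3a&0&0\\0&-b&a\end{pmatrix}.
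$$
In $V_1$, we have $n=(a,b,1)$ and
$$
t:=\tfrac12A^2n=(c_1c_2ab^2,\ c_2c_3a^2b,\ -a^2-b^2).
$$
A second multiplication gives
$$
A^2t-c_2(c_1b^2+c_3a^2)\,t=\big(0,\ 0,\ (1+c_2c_3)a^4+2a^2b^2+(1+c_1c_2)b^4\big).
$$
The last entry is positive because $|c_k|<1$. The first two coordinates of $n$ and $t$ have determinant $c_2ab(c_3a^2-c_1b^2)\ne0$. Hence $n,A^2n,A^4n$ span $V_1$. Since $\det A|_{V_1}=-2c_2ab\ne0$, their images span $V_2$. Thus $K=V$.

*Four thrusters.* Let $J$ be scalar. Take the torques
$$
(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1),
$$
and the forces $f_i=F\tau_i$ with $F=\operatorname{diag}(1,2,-3)$. Since $f_i\perp\tau_i$, these are thrusters at the points $f_i\times\tau_i/|f_i|^2$.

The space $L$ contains $(J^{-1}\tau,F\tau)$ for every $\tau$, so $K$ contains every $(0,F\tau\times\tau)$. The choices $\tau=e_i\pm e_j$ give both signs of each coordinate force. Hence $K=V$. ∎

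**Theorem 12.** *For the three-thruster layouts of Theorem 11 and every $T,\delta>0$, any two states close enough to $(1,0)$ can be joined in time $T$ at cost less than $\delta$. The stabilizer can be chosen so that $x(t)$ converges exponentially to $\mathcal A$ along every solution.*

*Proof.* Choose $\sigma\in C^1[0,T]$ that is small in $C^1$, is not $C^2$ on any interval, and satisfies $\sigma(0)=\sigma(T)=\int\sigma=0$. For example, add a suitable quadratic polynomial to a primitive of a continuous nowhere differentiable function, and multiply by a small constant.

Then $\xi=\sigma n$ defines a trajectory from $(1,0)$ to itself. Its input term $\dot\sigma n-\sigma^2Q(n)$ is a small vector in the plane $K_0$. Small admissible inputs produce a neighborhood of $0$ in that plane.

The linearization along this trajectory is
$$
\dot\eta=-\sigma[n,\eta]+\zeta,\qquad\dot\zeta=\sigma A\zeta+k,\qquad k\in K_0 .
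$$
If it were not controllable, its adjoint system
$$
\dot p=\sigma\,p\circ\operatorname{ad}_n,\qquad\dot\lambda=-\sigma\lambda A-p
$$
would have a nonzero solution with $\lambda(t)|_{K_0}=0$ for all $t$. This solution is $C^2$.

Suppose $\lambda(t)w\equiv0$ for a fixed vector $w$. Differentiation gives $\sigma\,\lambda Aw+pw\equiv0$. If $\lambda Aw$ were nonzero at some time, $\sigma$ would be $C^2$ near that time. Hence $\lambda Aw\equiv0$ and $pw\equiv0$. Starting from $w=n$ and using that the $A^jn$ span $V$, we obtain $\lambda=p=0$.

So the linearization is controllable, and the inverse function theorem proves the first assertion. In Section 4.3, we may now choose the radii so that all plans of positive level have duration one. By (P1) and (P2), the bound on $|x|_{\mathcal A}$ eventually halves in each time unit. ∎

The three-thruster layouts require exact alignment. A small misalignment is a modeling error, and Theorem A then gives semiglobal practical stability.

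The following examples show that each exceptional family occurs, and that full attitude actuation does not suffice. In all four, $Q$ maps $K_0\cap-K_0$ into itself, so $K=K_0$.

- **Family (b).** Allow all forces, and all torques in $J\Sigma$. By (4), $\nu\cdot\omega$ never changes sign, so the body is not controllable. Its pose is nevertheless robustly globally stabilizable.
- **Family (c).** Allow all pure torques in $J\Sigma$. Add two actuators with opposite nonzero forces and with $\nu\cdot y_i>0$. Then (c) holds with $\beta=0$.
- **Family (d).** Allow the forces $\pm e_1,\pm e_2$ and the torques $\pm e_3$. Add three thrusters pushing along $+e_3$, at the vertices of a triangle in $e_3^\perp$ surrounding the center of mass. No actuator pushes along $-e_3$, yet the pose is stabilizable.
- **No stabilizer.** Allow all pure torques and a single one-way force. Then $L=\mathbb R^3\times\{0\}$, and (a)–(d) all fail.

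## 6. Conclusion

For a non-flat rigid body in free space, robust global pose stabilization by bounded one-way actuators is decided by the cones $K$ and $K^{\rm att}$ through conditions (a)–(d). Stabilization with vanishing travel is possible exactly when $K=V$. For a given layout, control of attitude need not extend to pose. The least number of thrusters, however, already meets the lower bound imposed by attitude: three, or four for spherical inertia. Closed-form control laws for the minimal layouts, and the effects of gravity and drag, are not treated here.

## Appendix

The *hybrid basic conditions* require closed flow and jump sets, and flow and jump maps that are outer semicontinuous, locally bounded and nonempty on those sets. The flow map must also have convex values.

**Theorem A** ([6, Theorems 14 and 17]). *Suppose that a hybrid system satisfies the basic conditions and that a compact set $\mathcal S$ is globally asymptotically stable. Then there is a class-$\mathcal{KL}$ function $\beta$ with the following property. For every compact set of initial conditions and every $\Delta>0$, and for all small enough $\alpha>0$, the solutions $\phi$ of the system whose data are inflated by $\alpha$ satisfy*
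$$
|\phi(t,j)|_{\mathcal S}\le\beta(|\phi(0,0)|_{\mathcal S},\,t+j)+\Delta .
$$

**Theorem B** (Chow–Rashevskii; see [15, Chapter 5]). *Suppose that the generators of a family of one-parameter subgroups generate the Lie algebra of a connected Lie group. Then every element of the group is a finite product of elements of these subgroups. For every neighborhood $U$ of the identity, the products whose paths remain in $U$ form a neighborhood of the identity.*

## References

[1] H. T. M. Kussaba, L. F. C. Figueredo, J. Y. Ishihara, B. V. Adorno, Hybrid kinematic control for rigid body pose stabilization using dual quaternions, J. Franklin Inst. (2017), arXiv:1701.08031.

[2] S. P. Bhat, D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, Systems Control Lett. 39 (2000).

[3] C. G. Mayhew, R. G. Sanfelice, A. R. Teel, Quaternion-based hybrid control for robust global attitude tracking, IEEE Trans. Automat. Control 56 (2011).

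[4] N. Filipe, P. Tsiotras, Adaptive position and attitude-tracking controller for satellite proximity operations using dual quaternions, J. Guid. Control Dyn. 38 (2015).

[5] S. Sato, J. Patel, K. Subbarao, Optimal thruster configuration for 6-DOF control of a small satellite, arXiv:2601.11802.

[6] R. Goebel, R. G. Sanfelice, A. R. Teel, Hybrid dynamical systems, IEEE Control Syst. Mag. 29 (2009).

[7] M. Barbero-Liñán, M. Sigalotti, New high order sufficient conditions for configuration tracking, arXiv:1501.04026.

[8] P. E. Crouch, Spacecraft attitude control and stabilization: applications of geometric control theory to rigid body models, IEEE Trans. Automat. Control 29 (1984).

[9] J.-M. Coron, E.-Y. Keraï, Explicit feedbacks stabilizing the attitude of a rigid spacecraft with two control torques, Automatica 32 (1996).

[10] K. M. Lynch, Controllability of a planar body with unilateral thrusters, IEEE Trans. Automat. Control 44 (1999).

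[11] Y. Yoshimura, T. Matsuno, S. Hokamoto, Global trajectory design for position and attitude control of an underactuated satellite, Trans. Japan Soc. Aeronaut. Space Sci. 59 (2016).

[12] Y. Yoshimura, H. Kojima, Optimization of fault-tolerant thruster configurations for satellite control, arXiv:2609.27839.

[13] F. Bullo, A. D. Lewis, Low-order controllability and kinematic reductions for affine connection control systems, SIAM J. Control Optim. 44 (2005).

[14] F. Bullo, K. M. Lynch, Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems, IEEE Trans. Robot. Automat. 17 (2001).

[15] A. A. Agrachev, Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.

[16] C. Prieur, R. Goebel, A. R. Teel, Hybrid feedback control and robust stabilization of nonlinear systems, IEEE Trans. Automat. Control 52 (2007).

[17] F. Ancona, A. Bressan, Patchy vector fields and asymptotic stabilization, ESAIM Control Optim. Calc. Var. 4 (1999).

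[18] J.-M. Coron, Control and Nonlinearity, American Mathematical Society, 2007.
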